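\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RSet}{\mathbb{R}}
\newcommand{\RBar}{\overline{\mathbb{R}}}
\newcommand{\PSet}{\mathbb{P}}
\newcommand{\FSet}{\mathbb{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Split}{split}
\DeclareMathOperator{\Trim}{trim}
\DeclareMathOperator{\inv}{inv}

\title{Anchored Propagation and Bounds Consistency\\
  for Continuous Numerical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The HC4revise procedure narrows the domains of a numerical constraint
  by two sweeps over its expression tree. When no variable is repeated,
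  Goualard and Granvilliers characterized the outcome as bounds
  consistency of the \emph{decomposition} into primitives. The
  constraint itself may remain inconsistent, and the known remedies need
  either a search for every bound or exponentially many intervals. We
  show that two sweeps and $O(p)$ exact projections give the exact hull
  of the solutions of such a constraint, provided that each of its $p$
  primitives is continuous on a product of intervals. In floating-point
  arithmetic, $O(p)$ correctly rounded projections give its greatest box
  consistent box. We then allow division by intervals containing zero.
  Rational constraints without repeated variables need $O(p^3)$ exact
  projections. Adding a continuous piecewise monotone function on an
  interval preserves this bound if its two limits coincide on the
  projective line, as for the logarithm. It makes satisfiability NP-hard
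  if the limits differ and are effective, as for the square root or the
  exponential.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Interval constraint solvers descend from the work of Davis~\cite{Davis},
who combined local propagation with interval arithmetic~\cite{Moore}.
Their ideal elementary step replaces a box by the smallest box that
contains the same solutions of one constraint. This is \emph{bounds
consistency}, also called hull or 2B consistency~\cite{Lhomme}. The step
is easy for a constraint with a single operation, a \emph{primitive}. For
larger constraints, Benhamou, McAllester and Van
Hentenryck~\cite{BMV} proposed \emph{box consistency}, which is enforced
by searching for each bound separately. Benhamou et al.~\cite{HC4} later
introduced HC4revise, which treats all the variables at once by a forward
and a backward sweep over the expression tree.

Goualard and Granvilliers~\cite{GG} analyzed HC4revise on
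\emph{admissible} constraints, those in which no variable occurs twice.
Their main result~\cite[Props.~2 and~3]{GG} states that, for an
admissible constraint $C$ with $p$ primitives, $O(p)$ projections make
the system $\Delta_C$ of these primitives bounds consistent. It is often
said that $C$ itself is then bounds consistent (see~\cite[Sect.~3.3]{Xu}
for a recent instance), but this fails even for polynomials, because the
backward sweep fills the gaps of the sets it computes.

This defect is known~\cite{CTN,Mohc}, and there are two remedies for it.
The first keeps the gaps by propagating unions of
intervals~\cite{Hyvonen,CTN}. It is exact, but the unions may have
exponentially many components, and the gap-filling strategies used to
limit their size~\cite{Domes} give up exactness. The second is box
consistency, which agrees with bounds consistency on continuous
admissible constraints up to rounding~\cite{CDR}. For $n$ variables and
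domains of $d$ floating-point numbers, bisection~\cite{vanEmden} takes
$O(np\log d)$ operations. This is quadratic in $p$ when $n$ is of order
$p$, and it depends on the precision. Optimal procedures are also known
for monotone constraints~\cite{CJ,Mohc}. To our knowledge, no earlier
procedure is both exact and linear, even for admissible polynomials.

We show that it is enough to protect at each node the gaps next to two
points, the \emph{anchors}. These are the values of the subexpression at
two opposite corners of the box. For admissible constraints, we obtain
the following results.
\begin{itemize}
\item If every primitive is continuous on a product of intervals, two
  sweeps and at most $37p$ exact projections compute the exact hull of
  $C$ (Prop.~\ref{prop:main}). Consistency of $\Delta_C$ is thus replaced
  by consistency of $C$, at the same order of cost.
\item Rational constraints are handled with $O(p^3)$ exact projections,
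  even with poles in the box. A continuous piecewise monotone function on
  an interval may be added if its two limits agree on the projective line
  (Prop.~\ref{prop:circular}). If they differ and are effective, the
  problem is NP-hard (Prop.~\ref{prop:hard}).
\item For both tractable classes, $O(p)$ correctly rounded projections
  compute the hull of a rounded version of $C$. For the first class, this
  is the greatest box consistent box (Prop.~\ref{prop:float}).
\end{itemize}

Two earlier ideas are used. Chabert and Beldiceanu~\cite{CB} evaluate an
expression at an infeasible point, and then go down the tree to inflate
this point into one forbidden box. We too let a point guide the backward
sweep; what we add is that two fixed points yield all $2n$ optimal
bounds. Computing with intervals that pass through infinity is due to
Kahan~\cite{Kahan}.

Section~\ref{sec:background} fixes the notation and shows what HC4revise
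misses. The anchored procedure is presented and proved exact in
Section~\ref{sec:anchored}. Poles are treated in Section~\ref{sec:poles},
and rounding in Section~\ref{sec:float}. Section~\ref{sec:discussion}
discusses the scope of the results.

\section{Local Consistency for Admissible Constraints}
\label{sec:background}

An \emph{interval} is any convex subset of $\RSet$, and $\conv S$ is the
smallest interval containing $S$. A \emph{box} $D$ is a product of
nonempty intervals $D[x]$. We write $D[x\gets J]$ for the box in which
the domain of $x$ is replaced by $J$. Two sets \emph{meet} if their
intersection is nonempty.

A constraint has the form $C\colon f(x_1,\dots,x_n)\in Z$, where $Z$ is
an interval and $f$ is an expression tree with root $r$. Each of its
$p\geq1$ inner nodes $v$ carries a primitive $\varphi_v$, which is a
partial real function of one or two arguments. Each occurrence of a
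constant is treated as a fresh variable with a one-point domain. A
\emph{solution} is a point where $f$ is defined and takes a value in $Z$.
The constraint is \emph{admissible} if its leaves carry distinct
variables.

Formulas are written for a node $v$ with children $u$ and $u'$; the
second argument is dropped for unary nodes. Let $f_v(B)$ be the set of
values of the subexpression at $v$ over a box $B$. In an admissible
constraint the two subtrees share no variable, so that
\begin{equation}\label{eq:range}
  f_v(B)=\varphi_v\bigl(f_u(B),f_{u'}(B)\bigr).
\end{equation}

\begin{definition}[Exact hull, bounds consistency]
  Let $\Pi(C,D,x)$ be the set of values of $x$ in the solutions of $C$
  that lie in $D$. The \emph{exact hull} of $C$ in $D$ is the product of
  the intervals $\conv\Pi(C,D,x)$. The constraint is \emph{bounds
  consistent} w.r.t.\ $D$ if its exact hull in $D$ is $D$.
\end{definition}

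For compact domains, this says that every bound extends to a solution.
The exact hull contains all the solutions in $D$. When it is nonempty, it
is therefore the greatest sub-box of $D$ for which $C$ is bounds
consistent. It also makes $\Delta_C$ bounds consistent, if each
intermediate variable is given the convex hull of its values over these
solutions.

As in~\cite{GG}, the unit of cost is the \emph{projection}: given
$z=\varphi(s,t)$ and an interval for each of $s$, $t$, $z$, return
$\conv\Pi$ for one of these variables. Projections are exact until
Section~\ref{sec:float}, and they tell whether each bound is attained.

\begin{example}\label{ex:running}
  Let $C\colon (xy)^2=1$ with $x\in[0,1]$ and $y\in[-1,1]$. The system
  $\{xy=\alpha,\ \alpha^2=\beta\}$ is bounds consistent with
  $\alpha\in[-1,1]$ and $\beta\in\{1\}$. Hence HC4revise never narrows
  $x$, however often it is applied. Yet both solutions have $x=1$.
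\end{example}

Keeping the set $\{-1,1\}$ for $\alpha$ would solve this example. Keeping
all gaps is too expensive in general: the $k$-th iterate of
$t\mapsto t^2-2$ has $2k$ primitives and $2^k$ zeros in $[-2,2]$.

Poles raise a further difficulty, as van Emden and Moa~\cite{vEM}
observed. Even the result of~\cite{GG} on $\Delta_C$ needs a continuity
assumption. For $x+1/y=0$ with $x\in[-2,0]$ and $y\in[-1,1]$, HC4revise
leaves the domain $[0,2]$ to the variable $\alpha=1/y$, whose lower bound
has no support.

\section{Anchored Propagation}\label{sec:anchored}

We first describe a two-sweep scheme and a condition under which it is
exact. We then verify this condition for continuous primitives.

\subsection{A Two-Sweep Scheme}

A \emph{slab} is a box $D[x\gets J]$ with $J\subseteq D[x]$. It is a
\emph{lower} slab if $J$ is an initial segment of $D[x]$, and an
\emph{upper} slab if $J$ is a final segment. To find all the lower bounds
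of the exact hull, it suffices to know which lower slabs contain a
solution. Now all lower slabs, whatever their variable $x$, have the
corner $\xi^-=(\inf D[x])_x$ in their closure. At each node, their images
will be intervals that touch one common point. Whether such an interval
meets a set depends only on the part of the set that is nearest to this
point on each side. The same holds for upper slabs and
$\xi^+=(\sup D[x])_x$.

Table~\ref{algo:ahc} gives the resulting procedure. It has two
parameters: a rule $\varphi^*$ for propagating anchors, and a
simplification $\sigma_w$ that replaces a set by a small union of
intervals. The forward sweep computes the ranges $R_v=f_v(D)$. The
backward sweep uses the sets
\[
  \pre_u(T)=\{t\in R_u\mid \varphi_v(t,R_{u'})\text{ meets }T\},
\]
and $\pre_{u'}(T)$ is defined symmetrically.

\begin{table}[htbp]
\caption{Anchored revision of an admissible constraint}\label{algo:ahc}
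\begin{tabbing}
\hspace*{6mm}\=\hspace*{5mm}\=\kill
Algorithm: \textsf{AHCrevise}\\
\textbf{Input}: an admissible constraint $f\in Z$ and a box $D$\\
\textbf{Output}: narrowed domains $D'$ (statements with $\pm$ are run for both signs)\\
{\tiny 1.}\> \textbf{foreach} leaf $x$ \textbf{do}
   $R_x\gets D[x]$;\ \ $w^\pm_x\gets\xi^\pm_x$\\
{\tiny 2.}\> \textbf{foreach} inner node $v$, bottom-up, \textbf{do}\\
{\tiny 3.}\>\> $R_v\gets\varphi_v(R_u,R_{u'})$;\ \
   $w^\pm_v\gets\varphi^*_v(w^\pm_u,w^\pm_{u'})$\\
{\tiny 4.}\> $T^\pm_r\gets\sigma_{w^\pm_r}(Z\cap R_r)$\\
{\tiny 5.}\> \textbf{foreach} node $u\neq r$ with parent $v$, top-down, \textbf{do}\\
{\tiny 6.}\>\> $T^\pm_u\gets\sigma_{w^\pm_u}(\pre_u(T^\pm_v))$\\
{\tiny 7.}\> \textbf{foreach} leaf $x$ \textbf{do}\\
{\tiny 8.}\>\> $D'[x]\gets\{t\mid a\leq t\leq b\text{ for some }
   a\in T^-_x,\ b\in T^+_x\}$
\end{tabbing}
\end{table}

We say that $\sigma_w$ is \emph{faithful} to a set $A$ if, for every $S$
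to which it applies, $A$ meets $\sigma_w(S)$ exactly when $A$ meets $S$.
All our simplifications will keep $T^\pm_x$ inside $D[x]$.

\begin{lemma}[Transfer]\label{lem:transfer}
  Let $C$ be admissible, fix a sign, and let $B=D[x\gets J]$ be a slab.
  If $\sigma_{w_v}$ is faithful to $f_v(B)$ at every node $v$, then $J$
  meets $T_x$ if and only if $J$ meets $\Pi(C,D,x)$.

  If this hypothesis holds for all lower slabs with the sign $-$, and for
  all upper slabs with the sign $+$, then $D'$ is the exact hull of $C$
  in $D$.
\end{lemma}
\begin{proof}
  The interval $J$ meets $\Pi(C,D,x)$ iff $f_r(B)$ meets $Z\cap R_r$,
  that is, iff $f_r(B)$ meets $T_r$. Let $v$ and its child $u$ be on the
  path from $r$ to $x$. The variable $x$ does not occur below $u'$, so
  $f_{u'}(B)=R_{u'}$. Moreover $f_u(B)\subseteq R_u$.
  By~\eqref{eq:range}, $f_v(B)$ meets $T_v$ iff $f_u(B)$ meets
  $\pre_u(T_v)$. By faithfulness, this holds iff $f_u(B)$ meets $T_u$.
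  The path ends with $f_x(B)=J$, which proves the first claim.

  For $t\in D[x]$, take $J=D[x]\cap(-\infty,t]$. Then $\Pi(C,D,x)$ has an
  element $\leq t$ iff $T^-_x$ has one. Likewise it has an element
  $\geq t$ iff $T^+_x$ has one. Hence $D'[x]=\conv\Pi(C,D,x)$.\qed
\end{proof}

Equation~\eqref{eq:range} and this proof remain valid for set-valued
primitives, a solution being a point whose set of values meets $Z$. We
shall use this in Section~\ref{sec:float}.

\subsection{AHCrevise: a Revising Procedure for Continuous Primitives}

\begin{definition}[Regular constraint]
  A primitive is \emph{regular} if its domain of definition is a product
  $E_1\times E_2$ of nonempty intervals (one interval if it is unary) and
  if it is continuous there. A constraint is \emph{regular} if all its
  primitives are.
\end{definition}

This covers $+$, $-$, $\times$, $\min$, $\max$, positive powers, roots,
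the absolute value, $\exp$, $\log$, $\sin$, $\cos$ and $\arcsin$. It also
covers a division whose denominator does not take both signs on $D$,
since the primitive may then be restricted to an open half-plane. The
expression need not be defined on the whole box, and the box may be
unbounded.

A corner may thus be infinite, or lie outside the domain of $f$. We
therefore extend each regular primitive to $\RBar=[-\infty,+\infty]$, in
which closures are taken in this section. Given $w_1,w_2\in\RBar$, let
$e_i$ be $w_i$ clamped to $\cl E_i$. Choose a sequence $(s_i^k)_k$ in
$E_i$ that tends to $e_i$, constant if $e_i\in E_i$. Let
$\varphi^*(w_1,w_2)$ be any cluster value in $\RBar$ of
$\varphi(s_1^k,s_2^k)$. On $E_1\times E_2$ we have $\varphi^*=\varphi$.
Elsewhere we get rules such as $\log^*(-3)=-\infty$ and
$\sin^*(+\infty)=0$. Computing $\varphi^*$ is called a \emph{point
evaluation}.

\begin{lemma}[Propagation of anchors]\label{lem:anchor}
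  Let $\varphi$ be regular, and let $J_1,J_2$ be intervals with
  $w_i\in\cl J_i$. Then $\varphi(J_1,J_2)$ is empty, or it is an interval
  whose closure contains $\varphi^*(w_1,w_2)$.
\end{lemma}
\begin{proof}
  Put $K_i=J_i\cap E_i$, and suppose that both are nonempty. The image
  $\varphi(K_1,K_2)$ is connected, hence an interval. Take $t\in K_i$.
  The point $e_i$ lies between $w_i$ and $t$, so every point strictly
  between $e_i$ and $t$ belongs to $J_i$ and to $E_i$. Therefore
  $e_i\in\cl K_i$. If $e_i\notin E_i$, then $e_i$ is an end of $E_i$, and
  $s_i^k$ is strictly between $e_i$ and $t$ for large $k$. In both cases
  $s_i^k\in E_i\cap\cl K_i$ for large $k$. By continuity,
  $\varphi(s_1^k,s_2^k)$ then belongs to $\cl\varphi(K_1,K_2)$, and so
  does every cluster value.\qed
\end{proof}

The simplification is a convex hull that is not allowed to cross the
anchor:
\[
  \Split_w(S)=\conv\bigl(S\cap(-\infty,w)\bigr)\ \cup\
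  \bigl(S\cap\{w\}\bigr)\ \cup\ \conv\bigl(S\cap(w,+\infty)\bigr).
\]

\begin{lemma}[Faithfulness of split]\label{lem:split}
  The map $\Split_w$ is faithful to every interval $A$ with $w\in\cl A$.
\end{lemma}
\begin{proof}
  We have $S\subseteq\Split_w(S)$. Conversely, let
  $t\in A\cap\Split_w(S)$. If $t=w$, then $t\in S$. If $t>w$, there is
  some $s\in S$ with $w<s\leq t$, and $s\in A$ because
  $(w,t]\subseteq A$. The case $t<w$ is symmetric.\qed
\end{proof}

\begin{proposition}[Consistency enforced by AHCrevise]\label{prop:main}
  Let $C$ be a regular admissible constraint with $p$ primitives, and let
  $D$ be a box. With $\sigma=\Split$, AHCrevise returns the exact hull of
  $C$ in $D$. In particular, the result is empty if and only if $D$
  contains no solution. The procedure uses at most $37p$ projections,
  $2p$ point evaluations, and $O(p)$ comparisons.
\end{proposition}
\begin{proof}
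  Let $B$ be a lower slab. For every leaf $y$, we have
  $w^-_y\in\cl B[y]$. By~\eqref{eq:range}, Lemma~\ref{lem:anchor} and
  induction, every $f_v(B)$ is empty or is an interval with $w^-_v$ in
  its closure. By Lemma~\ref{lem:split}, $\Split_{w^-_v}$ is faithful to
  it. Upper slabs are symmetric, so Lemma~\ref{lem:transfer} gives
  exactness.

  Each $R_v$ is an interval and costs one projection. Each $T^\pm_v$ is a
  union of at most three intervals. To compute $T^\pm_u$, cut $R_u$ into
  its parts below, at, and above $w^\pm_u$. For each part, project each
  interval of $T^\pm_v$ onto it, with $u'$ ranging over $R_{u'}$, and
  take the convex hull of the three results. This makes at most nine
  projections per edge and per sign. There are at most $2p$ edges, so the
  total is at most $p+36p$.\qed
\end{proof}

In Example~\ref{ex:running}, we have $\xi^-=(0,-1)$ and $w^-_\alpha=0$.
The set $\pre_\alpha(\{1\})=\{-1,1\}$ has one point on each side of this
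anchor, so it is kept unchanged. The next step gives $T^-_x=\{1\}$.

\begin{remark}
  Suppose that $D$ is compact and that $Z$ and all the $E_i$ are closed.
  Only compact slabs are needed in Lemma~\ref{lem:transfer}, and their
  nonempty images contain the anchors. One may then split into the two
  closed parts $(-\infty,w]$ and $[w,+\infty)$. All intervals remain
  closed, and the count drops to $17p$.
\end{remark}

\section{Constraints with Poles}\label{sec:poles}

We now allow the primitive $\inv(t)=1/t$ on $\RSet\setminus\{0\}$.
Subtraction and division are written with $+$, $\times$ and $\inv$, which
at most doubles $p$. A point at which a denominator vanishes is not a
solution. Ranges are no longer intervals, but they remain almost
connected on the circle $\PSet=\RSet\cup\{\infty\}$, where $-\infty$ and
$+\infty$ are identified. Closures and anchors are taken in $\PSet$ in
this section.

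\subsection{Applying AHCrevise on the Projective Line}

\begin{definition}[Circular constraint]
  A function $g$ is \emph{tame} if it is defined and continuous on an
  interval $E$ with nonempty interior, and if $E$ is a finite union of
  intervals on which $g$ is monotone. It then has limits
  $\lambda^-,\lambda^+\in\PSet$ at the two ends of $E$. It is
  \emph{circular} if $\lambda^-=\lambda^+$. A constraint is
  \emph{circular} if its primitives are $+$, $\times$, $\inv$, and
  circular functions.
\end{definition}

Positive integer powers, odd roots, $|t|$, $\log$, $\sinh$ and $\cosh$
are circular. The functions $\sqrt t$, $\exp$, $\arctan$ and $\max(t,0)$
are tame but not circular. In complexity bounds, the number of monotone
pieces of a primitive is regarded as a constant.

A circular function extends to a continuous map
$g^*\colon\PSet\to\PSet$, equal to its common limit outside $E$. The
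function $\inv$ also extends continuously, by exchanging $0$ and
$\infty$. In both cases $g^*$ takes at most one value on the reals where
$g$ is undefined. For the anchors of sums and products we use the usual
operations, completed commutatively by $w+\infty=\infty$ and $w\times0=0$
for all $w\in\PSet$, and by $w\times\infty=\infty$ for $w\neq0$.

Call $A\subseteq\RSet$ a \emph{$q$-arc} if $\hat A=A\cup N$ is connected
for some $N\subseteq\PSet$ with $|N|\leq q$. The empty set is a $0$-arc.
A $q$-arc has at most $q+1$ components. If it is nonempty, it is dense in
$\hat A$, and it is either a single point or infinite.

\begin{lemma}[Images of arcs]\label{lem:arcs}
  Let $A$ be a nonempty $q$-arc and $A'$ a nonempty $q'$-arc.
  \begin{enumerate}
  \item If $g$ is circular or is $\inv$, then $g(A)$ is a $(q+1)$-arc. It
    is a $q$-arc if $g$ is defined on all of $\RSet$.
  \item If $A'$ is a point, then $A+A'$ and $A\times A'$ are $q$-arcs.
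  \item If $A$ and $A'$ are infinite, then $A+A'$ and $A\times A'$ are
    $2$-arcs.
  \end{enumerate}
  Here $A\times A'$ is the set of products. In each case, if $w\in\cl A$
  and $w'\in\cl A'$, then the image is empty or has the propagated anchor
  in its closure.
\end{lemma}
\begin{proof}
  (1) The set $g^*(\hat A)$ is connected. It consists of $g(A)$, of
  $g^*(N)$, and of at most one further point, which is absent if $g$ is
  total. If $g(A)$ is nonempty, it is dense in $g^*(\hat A)$, whose
  closure contains $g^*(w)$.

  (2) A nonconstant affine map extends to a homeomorphism of $\PSet$, and
  a constant map has a one-point image.

  (3) Let $\circ$ be $+$ or $\times$. It extends continuously to
  $\PSet^2\setminus X$, where $X=\{(\infty,\infty)\}$ for the sum and
  $X=\{(0,\infty),(\infty,0)\}$ for the product. Let $U$ and $U'$ be the
  interiors of $\hat A$ and $\hat A'$. They are connected, and dense in
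  these sets. Their Cartesian product $W$ is a connected surface, so
  $W\setminus X$ is connected, and so is its image $V$ under $\circ$. By
  density, $A\circ A'\subseteq\cl V$.

  Let $t\in V\setminus\{0,\infty\}$. Then $t=a\circ a'$ with $a\in U$ and
  $a'\in U'$ real, and nonzero in the case of the product. For small
  $\varepsilon$, the pairs $(a+\varepsilon,a'-\varepsilon)$, resp.\
  $(a(1+\varepsilon),a'/(1+\varepsilon))$, lie in $W$ and have the value
  $t$. All but finitely many of them have their coordinates in $A$ and
  $A'$. Hence $t\in A\circ A'$. The set
  $(A\circ A')\cup(V\cap\{0,\infty\})$ therefore lies between $V$ and
  $\cl V$, and is connected.

  It remains to check the anchors of sums and products. If $w$ and $w'$
  are real, use continuity. Otherwise we may assume $w=\infty$, so that
  $A$ is unbounded. Then $A+A'$ is unbounded. If $w'\neq0$, then $A'$ has
  a nonzero element and $A\times A'$ is unbounded. If $w'=0$, multiply a
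  fixed element of $A$ by elements of $A'$ that tend to $0$.\qed
\end{proof}

By (3), missing points do not accumulate through an operation on two
nonconstant arguments. Call a binary node \emph{mixing} if both $R_u$ and
$R_{u'}$ have more than one point. Call a unary node \emph{partial} if
its function is not defined on all of $\RSet$. Let $\delta\leq p$ be the
largest number of partial nodes on a downward path that contains no
mixing node. This number is known after the forward sweep.

\begin{lemma}[Images of slabs]\label{lem:slabs}
  If $C$ is circular and admissible and $B$ is a slab, then every
  $f_v(B)$ is a $(2\delta+2)$-arc.
\end{lemma}
\begin{proof}
  Let $c_v\leq\delta$ be the largest number of partial nodes on such a
  path starting at $v$, with $c_v=0$ for leaves and mixing nodes. We show
  by induction that $R_v$ is a $(2+c_v)$-arc and that $f_v(B)$ is a
  $(2+\delta+c_v)$-arc. Leaves give $0$-arcs. For unary nodes, use
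  Lemma~\ref{lem:arcs}(1). At a binary node that is not mixing, one child
  has at most one value on $D$, hence on $B$. The image is then empty, or
  Lemma~\ref{lem:arcs}(2) applies.

  At a mixing node, $R_v$ is a $2$-arc by Lemma~\ref{lem:arcs}(3). Since
  $B$ is a slab, one child, say $u'$, has $f_{u'}(B)=R_{u'}$, which is an
  infinite $(2+\delta)$-arc. According as $f_u(B)$ is empty, a point or
  infinite, $f_v(B)$ is empty, a $(2+\delta)$-arc or a $2$-arc.\qed
\end{proof}

A $q$-arc may miss the component of $S$ nearest to the anchor, so we keep
several of them. Let $S$ be a finite union of intervals. The components
of $S\setminus\{w\}$ are ordered along the line $\PSet\setminus\{w\}$.
Define $\Trim^q_w(S)$ as the union of $S\cap\{w\}$, the first $q+1$
components, and the last $q+1$ components.

\begin{lemma}[Faithfulness of trim]\label{lem:trim}
  The map $\Trim^q_w$ is faithful to every $q$-arc $A$ with $w\in\cl A$.
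\end{lemma}
\begin{proof}
  We have $\Trim^q_w(S)\subseteq S$. Suppose that $A$ contains a point
  $t$ of a discarded component. The set $\hat A\cup\{w\}$ is connected,
  so it contains one of the two open arcs between $w$ and $t$. This arc
  contains $q+1$ retained components. One of them avoids $N$, and is
  therefore included in $A$.\qed
\end{proof}

\begin{proposition}[Exact hull in the presence of poles]
\label{prop:circular}
  Let $C$ be a circular admissible constraint with $p$ primitives, and
  let $D$ be a box. With $\sigma=\Trim^{2\delta+2}$, AHCrevise returns
  the exact hull of $C$ in $D$. It uses $2p$ point evaluations and
  $O((\delta+1)^2p)=O(p^3)$ projections.
\end{proposition}
\begin{proof}
  Put $q=2\delta+2$, and let $B$ be a lower slab. By
  Lemmas~\ref{lem:arcs} and~\ref{lem:slabs}, each nonempty $f_v(B)$ is a
  $q$-arc with $w^-_v$ in its closure. Upper slabs are symmetric.
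  Lemmas~\ref{lem:trim} and~\ref{lem:transfer} give exactness.

  Cut the graph of each primitive into $O(1)$ \emph{branches}. A sum has
  one branch. A unary function is cut into its continuous monotone
  pieces. A product is cut according to the signs (negative, zero,
  positive) of its arguments. The intersection of a branch with a box is
  connected; for a product of nonzero arguments, it is convex in
  logarithmic coordinates. Its projections are thus intervals, each
  obtained by one ordinary projection.

  Each $R_v$ has at most $q+1$ components, and each $T^\pm_v$ at most
  $2q+3$. We compute $R_v$ from all pairs of components of $R_u$ and
  $R_{u'}$. We compute $\pre_u(T^\pm_v)$ from all pairs of components of
  $T^\pm_v$ and $R_{u'}$, and then intersect with $R_u$. Each node thus
  needs $O(q^2)$ projections, together with the sorting of $O(q^2)$
  bounds.\qed
\end{proof}

The cost is linear whenever $\delta$ is bounded. For instance, the
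continued fraction $1/(x_1+1/(x_2+\cdots+1/x_n))$ has $\delta=1$ if no
domain is a single point, wherever its poles lie.

\subsection{Functions with Two Distinct Limits}

We now show that circularity is the right condition. Give $\PSet$ the
chordal metric. A tame function $g$ has \emph{effective limits} if, in
time polynomial in $k$, one can compute rationals $a<b$ in $E$ and points
$\mu^-,\mu^+\in\mathbb{Q}\cup\{\infty\}$ such that $g$ is within $2^{-k}$
of $\mu^-$ on $E\cap(-\infty,a]$, and within $2^{-k}$ of $\mu^+$ on
$E\cap[b,+\infty)$. This is the case for $\sqrt t$, $\exp$, $\arctan$ and
$\max(t,0)$.

\begin{proposition}[Hardness for non-circular functions]\label{prop:hard}
  Let $g$ be a tame function that has effective limits and is not
  circular. It is NP-hard to decide whether an admissible constraint
  built from $+$, $\times$, $\inv$ and $g$ has a solution in a compact
  box, all constants and bounds being rational.
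\end{proposition}
\begin{proof}
  We reduce from \textsc{Subset Sum}, which is NP-complete~\cite{Karp}:
  given positive integers $\kappa_1,\dots,\kappa_n,\kappa$, decide
  whether some subfamily of the $\kappa_i$ has sum $\kappa$.

  Fix a rational $c\notin\{\lambda^-,\lambda^+\}$, and let
  $h(t)=1/(t-c)$ with $h(\infty)=0$. This map is real-valued and
  Lipschitz near $\lambda^-$ and $\lambda^+$, and
  $h(\lambda^-)\neq h(\lambda^+)$. Given $k$, compute $a$, $b$ and
  $\mu^\pm$; then $\mu^\pm$ is within $2^{-k}$ of $\lambda^\pm$. Set
  \[
    s(y)=\frac{a+b}{2}+\frac{b-a}{2y},\qquad
    G(y)=\frac{h(g(s(y)))-h(\mu^-)}{h(\mu^+)-h(\mu^-)}.
  \]
  The variable $y$ occurs once in $G$. On $[-1,0)$ we have $s\leq a$, and
  on $(0,1]$ we have $s\geq b$, with equality at $y=-1$ and $y=1$. Hence
  there are constants $K$ and $k_0$, depending only on $g$ and $c$, with
  the following property for $k\geq k_0$. The function $G$ is defined at
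  $\pm1$. Wherever it is defined in $[-1,1]$, it is within $K2^{-k}$ of
  $0$ if $y<0$, and within $K2^{-k}$ of $1$ if $y>0$.

  Take the least $k\geq k_0$ with $K2^{-k}\sum_i\kappa_i\leq1/3$. The
  admissible constraint
  \[
    \sum_{i=1}^n\kappa_i\,G(y_i)\in[\kappa-\tfrac13,\kappa+\tfrac13],
    \qquad y_1,\dots,y_n\in[-1,1],
  \]
  is built in polynomial time. Its left-hand side is within $1/3$ of the
  integer $\sum_{i:y_i>0}\kappa_i$, so at a solution this integer equals
  $\kappa$. Conversely, a subfamily with sum $\kappa$ gives a solution
  with $y_i=\pm1$.\qed
\end{proof}

\section{Analysis in Floating-Point Arithmetic}\label{sec:float}

Anchors cannot be computed exactly on a machine, and their errors may
grow quickly along the tree. We show that rounded anchors are sufficient,
first for one constraint and then for a system.

\subsection{Applying AHCrevise to One Constraint}

Let $\FSet$ be a finite set of reals together with $\pm\infty$. The
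\emph{cells} are the singletons of its real elements and the open
intervals between its consecutive elements. Let $\sat S$ be the union of
the cells that meet $S$, and let $\hull S$ be the smallest closed
interval with bounds in $\FSet$ that contains $S$. We assume that $Z$ and
all domains are closed intervals with bounds in $\FSet$.

Outward rounding is the set-valued map $\rho(t)=\hull\{t\}$. The
\emph{rounded constraint} $\tilde C\colon\tilde f\in Z$ is obtained by
inserting an identity node above each leaf, and then replacing every
primitive $\varphi$ by $\rho\circ\varphi$. Every solution of $C$ is a
solution of $\tilde C$. Hence no solution in $D$ is lost by passing to
\[
  H=\prod_x\hull\Pi(\tilde C,D,x).
\]

Suppose that $C$ is regular and admissible. Since $\rho(A)=\hull A$ for
every interval $A$, Equation~\eqref{eq:range} shows that $\tilde f_r$ is
the natural interval extension of $f$, each primitive being rounded
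tightly outward. Thus $\Pi(\tilde C,D,x)$ is the set of all $t\in D[x]$
for which this extension meets $Z$ on $D[x\gets\hull\{t\}]$. The equality
$H=D$ is then the definition of \emph{box
consistency}~\cite{BMV,vanEmden}. The box $H$ contains the same solutions
of $\tilde C$ as $D$, and it is monotone in $D$. It is therefore the
greatest box consistent sub-box of $D$, or is empty if there is none.

A \emph{rounded projection} takes intervals with bounds in $\FSet$, each
end being open or closed. It returns the first and the last cell met by
the projection of a primitive, or of a branch. It is thus a correctly
rounded projection that also reports whether its bounds are attained. A
\emph{rounded point evaluation} returns $\varphi^*$ rounded down to
$\FSet$, infinite values being unchanged.

\begin{proposition}[AHCrevise with rounding]\label{prop:float}
  Let $C$ be an admissible constraint with $p$ primitives that is regular
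  or circular. Then two sweeps compute $H$ with $O(p)$ rounded
  projections, rounded point evaluations and comparisons. The constant
  does not depend on $\FSet$ or on $\delta$. In particular, box
  consistency is enforced at this cost when $C$ is regular.
\end{proposition}
\begin{proof}
  Run lines 1--6 of AHCrevise on $\tilde C$, with rounded point
  evaluations. Take $\sigma_w(S)=\Split_w(\sat S)$ in the regular case,
  and $\sigma_w(S)=\Trim^1_w(\sat S)$ in the circular case.

  Let $B=D[x\gets J]$ be a lower slab, where $J$ is a union of cells. We
  claim that each nonempty $\tilde f_v(B)$ is a union of cells, is an
  interval (resp.\ a $1$-arc), and has $w^-_v$ in its closure. This is
  clear at the leaves. At an inner node, $\tilde f_v(B)=\rho(A)$ with
  $A=\varphi_v(\tilde f_u(B),\tilde f_{u'}(B))$. By
  Lemma~\ref{lem:anchor} (resp.\ Lemma~\ref{lem:arcs}), $A$ is an
  interval (resp.\ a $q$-arc for some $q$), and its closure contains
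  $z=\varphi_v^*(w^-_u,w^-_{u'})$.

  The set $\rho(A)$ contains $A$. It is a finite union of closed
  intervals with bounds in $\FSet$, each of which meets $A$. It therefore
  contains every real point of $\cl A$. In the regular case it is an
  interval. In the circular case, $\rho(A)\cup\hat A$ is connected and
  differs from $\rho(A)$ at most by the point $\infty$, so $\rho(A)$ is a
  $1$-arc. If $z$ is real, then $z\in\rho(t)$ for some $t\in A$. Hence
  $\rho(z)\subseteq\rho(A)$, and the rounded value of $z$ lies in
  $\cl\rho(A)$. If $z$ is infinite, it is not changed by rounding. The
  claim follows.

  A union of cells meets $S$ iff it meets $\sat S$. By
  Lemma~\ref{lem:split} (resp.\ Lemma~\ref{lem:trim}), the
  simplifications are thus faithful to the sets $\tilde f_v(B)$. By the
  first part of Lemma~\ref{lem:transfer}, $T^-_x$ and $\Pi(\tilde C,D,x)$
  are both empty or have the same first cell. In the same way, $T^+_x$
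  gives the last cell of $\Pi(\tilde C,D,x)$. These two cells determine
  $H[x]$.

  For the cost, note that every $R_v$ and $T^\pm_v$ is a union of $O(1)$
  intervals with bounds in $\FSet$. For such an interval $I$, the set
  $\rho(z)$ meets $I$ iff $z\in I^+$, where $I^+$ is $I$ extended by the
  adjacent open cell at each closed end. Hence $\pre_u(T^\pm_v)$ is a
  union of $O(1)$ projections of the unrounded primitive $\varphi_v$,
  with targets of the form $I^+$. In the regular case, $\sigma_w$ needs
  only their first and last cells below, at, and above $w$. In the
  circular case, the projection of each branch is an interval, so its
  first and last cells determine all the cells it meets. The ranges are
  obtained likewise, because $\rho(A)=\rho(\sat A)$.\qed
\end{proof}

A backward rounded projection can also be found by bisection over the
cells, with $O(\log|\FSet|)$ tight interval evaluations of a single
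primitive or branch on intervals with open or closed ends. Indeed $I^+$
is open with bounds in $\FSet$, so an interval meets $I^+$ iff its hull
does. Even without inverse operations, the cost is therefore
$O(p\log|\FSet|)$, as against $O(np\log|\FSet|)$ for a separate bisection
on every bound.

\subsection{Applying AHCrevise to a Constraint System}

\begin{proposition}[Worst case on a system]\label{prop:system}
  Consider $m$ regular admissible constraints on $n$ variables, each with
  at most $p$ primitives, and domains of at most $d$ cells. The greatest
  sub-box that is box consistent for all of them is computed with
  $O(mndp)$ rounded projections and rounded point evaluations.
\end{proposition}
\begin{proof}
  Revise each constraint once by Prop.~\ref{prop:float}, and again
  whenever one of its domains shrinks. The operators $D\mapsto H$ are
  monotone and contracting, so the process ends at their greatest common
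  fixed point. Each domain shrinks at most $d$ times. Each constraint is
  thus revised at most $nd+1$ times, at a cost of $O(p)$.\qed
\end{proof}

This is the bound given in~\cite[Prop.~5]{GG} for HC4, where only the
decomposed system is made consistent.

\section{Discussion}\label{sec:discussion}

For regular admissible constraints, making the constraint itself bounds
consistent costs only a constant factor more than HC4revise.
Lemma~\ref{lem:split} can also be read as a gap-filling rule for solvers
that use unions of intervals: in the backward sweep, a gap may be filled
without weakening any bound unless it contains or touches an anchor.

The results are stated in three models. Propositions~\ref{prop:main}
and~\ref{prop:circular} count exact projections and give no bound on bit
complexity. Proposition~\ref{prop:hard} is a statement in the usual bit
model. Proposition~\ref{prop:float} is exact for $\tilde C$ and only
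conservative for $C$. Like any box consistent enclosure, $H$ inherits the
rounding errors of the forward evaluation, so it can still be useful to
intersect it with the output of HC4revise.

A regular constraint with repeated variables can be treated by renaming
the occurrences and intersecting their narrowed domains. This is sound.
Renaming does not change the natural interval extension, so every
variable that occurs once receives exactly the domain that box narrowing
would give it on $D$. Exact hulls should not be expected here, since
computing ranges is NP-hard already with two occurrences per
variable~\cite{Lorkowski}.

Two questions remain. Periodic functions are covered by
Prop.~\ref{prop:main}, but we have not classified them in the presence of
poles. We also report no experiments, and it remains to be measured how
often the stronger pruning pays for the larger constant in a solver.

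\end{document}
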